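# Perfect Selective Classification with Pairwise Queries: A Transition at $d+\tilde\Theta(\sqrt d)$ Samples for Linear Scores on Log-Concave Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perfect selective classifier may abstain but never errs. We ask how often it must abstain when it is built from $n$ labeled examples sorted by pairwise queries. We assume that the score is affine in $d$ observed features, that queries and labels are noiseless, and that the features are log-concave. For every such distribution and every $n>d$, we show that the optimal worst-case rejection rate is
$$\min\Big\{1,\ \frac{d^{3/2}}{n(n-d)}+\frac1n\Big\},$$
up to a constant factor in the lower bound and a factor $O(\log^4 d)$ in the upper bound. The logarithm disappears for Gaussian features, and whenever $n/d$ exceeds an absolute constant. The previous bounds were $\tilde O(d/n)$ and $\Omega(1/n)$. A small constant rejection rate therefore takes $d+\tilde\Theta(\sqrt d)$ sorted examples, compared with $d+1$ exact scores and $\Omega(d^{3/2})$ labeled examples. For standard Gaussian features, a fixed threshold and $n-d=o(d)$, we also find the limiting rejection region. It is the band of half-width $\kappa\sqrt d/(n-d)$ around the decision boundary, for an explicit constant $\kappa\approx6.185$.

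## 1 Introduction

A selective classifier (Chow, 1970) may reject a datapoint and leave it to an expert. It is judged by its error on accepted points and by the fraction of points it rejects. The most demanding version requires zero error and asks for the smallest rejection rate. This is known as perfect selective classification (El-Yaniv and Wiener, 2010) or reliable learning (Rivest and Sloan, 1988).

Rejection is usually based on a confidence score. Vardhan et al. (2026) observed that the confidence reported by a language model can disagree with the model's own labels. They propose to ask the model which of two datapoints is closer to the label 1, sort the data by the answers, and reject according to the sorted list. Their analysis treats the classifier as a monotone function of a linear score, and they leave the optimal use of pairwise queries open. Behind their proposal is a basic question: *how much is lost by seeing only the order of the scores instead of their values?*

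Suppose that the score is affine in $d$ observed features. Its values at $d+1$ generic points determine it, after which nothing has to be rejected. A sorted list supplies only inequalities and never determines the score. We show that very little is lost nonetheless. With noiseless answers and log-concave features, $\tilde O(\sqrt d)$ further examples suffice to label 99% of future points with certainty. This number is optimal up to logarithmic factors when the target rejection rate is a small constant.

### 1.1 Contributions

All results concern affine scores, observed features and noiseless answers.

**1. The optimal rejection rate.** We determine the rate for every log-concave distribution and every sample size, up to a factor $O(\log^4d)$ (Theorem 2). For $\alpha$ below an absolute constant, the number of examples needed for rejection rate $\alpha$ is
$$d+\tilde\Theta\Big(\min\Big\{\frac{\sqrt d}{\alpha},\ \frac{d^{3/4}}{\sqrt\alpha}\Big\}+\frac1\alpha\Big).$$
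Here $\tilde\Theta$ hides only powers of $\log d$. The best earlier bounds were $\tilde O(d/\alpha)$ and $\Omega(1/\alpha)$ (Hopkins, Kane and Lovett, 2020).

**2. A separation from labels.** For every log-concave distribution, labels alone force a worst-case rejection rate of $\Omega(\min\{1,d^{3/2}/n\})$ (Proposition 3).

**3. The exact Gaussian transition.** For standard Gaussian features, a fixed threshold and $n-d=o(d)$, we identify the rejection region asymptotically, including its constant (Theorem 4).

### 1.2 Related Works

**Selective classification.** El-Yaniv and Wiener (2010) showed that the best perfect rule accepts exactly those points on which all consistent hypotheses agree. Our algorithm is this rule with comparisons added, as in Kane et al. (2017). Our contribution is its analysis.

**Pairwise queries and reliable learning.** Kane et al. (2017) introduced the inference dimension. The closest work to ours is Hopkins, Kane and Lovett (2020), who use an average-case inference dimension to prove the bound $\tilde O(d/\alpha)$. Their class of distributions is larger than the log-concave class. They also prove the lower bound $\Omega(1/\alpha)$ on the unit ball, which leaves a gap of a factor $d$. Hopkins, Kane, Lovett and Mahajan (2020) treat noisy answers. Bodini (2026) studies a related ambiguity problem in active ranking, and Zhang (2026) uses conic geometry to find separability thresholds for Bradley–Terry data.

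**Techniques.** We use recursive residuals (Brown, Durbin and Evans, 1975), the dyadic decomposition of Rademacher and Menshov, incompressible vectors (Rudelson and Vershynin, 2008), and the small-ball method (Koltchinskii and Mendelson, 2015). We also use the slicing theorem of Klartag and Lehec (2024), which builds on a bound of Guan. The Gaussian analysis combines the kinematic formula of Amelunxen et al. (2014) with the level-set description of isotonic estimators (Groeneboom, 1985).

**Organization.** Section 2 defines the problem and Section 3 gives the algorithm. Section 4 states and discusses the results. Appendix A lists the known tools, and Appendix B contains the proofs.

## 2 Problem Setup

**Dataset.** We observe iid features $x_1,\dots,x_n$ from a distribution $\mathcal D$ on $\mathbb R^d$, with $d\ge2$. We call $\mathcal D$ log-concave if it has a density with concave logarithm. Examples include Gaussians and uniform distributions on convex bodies. We do not assume that $\mathcal D$ is known or isotropic.

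**Classifier.** The unknown score is $f(x)=\langle w,x\rangle-b$, with $|w|=1$. The label of $x$ is $\mathbf 1\{f(x)>0\}$. We call $x$ positive or negative accordingly.

**Pairwise Queries.** A query on $(x_i,x_j)$ returns $\mathbf 1\{f(x_i)\ge f(x_j)\}$. This is the oracle of Vardhan et al. (2026) for any strictly increasing link function, and our label is their labeling function thresholded. Our setting differs from theirs in three ways: the algorithm uses the features, labels are deterministic, and performance is measured on fresh points.

**Rejection Rate.** A rule maps the sample, its labels and its pairwise answers to a function $\mathbb R^d\to\{0,1,\text{reject}\}$. It is *perfect* if it never outputs a wrong label, for any score, sample or test point. Its rejection rate is the probability that it rejects an independent point $x_0\sim\mathcal D$, averaged over the sample. No query involves $x_0$.

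Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3 Proposed Algorithm

Call an affine function *consistent* if it gives the sample the same order and labels as $f$.

> **Algorithm 1: PairSel-Certify**
>
> 1. Sort the sample with $O(n\log n)$ pairwise queries.
> 2. Find all its labels by binary search, with $O(\log n)$ label queries.
> 3. Given $x_0$, output a label if every consistent function assigns that label to $x_0$. Otherwise reject.

Step 3 consists of two linear feasibility problems. Let $\mathcal R$ be the set of rejected points, and put
$$R_n(f)=\mathbb E\,\mathcal D(\mathcal R),\qquad R_n^\star=\sup_fR_n(f).$$

## 4 How Much Can Pairwise Queries Certify?

The following standard observation reduces the problem to the analysis of Algorithm 1. All proofs are in Appendix B.

**Lemma 1.** *PairSel-Certify is perfect, and every perfect rule rejects all of $\mathcal R$.*

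If $n\le d$, then $x_0,\dots,x_n$ are almost surely affinely independent, so $R_n^\star=1$. Our main theorem covers all other sample sizes.

**Theorem 2 (Log-Concave Features).** *For every log-concave $\mathcal D$ on $\mathbb R^d$ and every $n>d$,*
$$c\,r(n,d)\le R_n^\star\le C\,r(n,d)\log^4d,\qquad r(n,d)=\min\Big\{1,\ \frac{d^{3/2}}{n(n-d)}+\frac1n\Big\}.$$
*The factor $\log^4d$ can be omitted if $\mathcal D$ is Gaussian, or if $n\ge C_0d$ for an absolute constant $C_0$.*

**Proposition 3 (Labels Only).** *For every log-concave $\mathcal D$ and every perfect rule that uses no pairwise queries, some score has rejection rate at least $c\min\{1,d^{3/2}/n\}$.*

Let $W$ be a two-sided standard Brownian motion, and define
$$\mu=\mathbb E\max_{u\in\mathbb R}\Big(W(u)-\frac{u^2}{2}\Big),\qquad \kappa=2\sqrt{2\pi}\Big(\frac{2\mu}{\sqrt3}\Big)^{3/2}.$$
Janson, Louchard and Martin-Löf (2010) give $\mu=0.99619\ldots$, so $\kappa\approx6.185$.

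**Theorem 4 (Gaussian Features).** *Let $\mathcal D=\mathcal N(0,I_d)$ and fix $b$. Let $d\to\infty$ with $1\le n-d=o(d)$, and put*
$$\mathcal B=\Big\{x:\ |f(x)|\le\frac{\kappa\sqrt d}{n-d}\Big\}.$$
*Then $\mathbb E\,\mathcal D(\mathcal R\,\triangle\,\mathcal B)=o(\mathcal D(\mathcal B))$. In particular, if $(n-d)/\sqrt d\to\zeta\in(0,\infty)$, then*
$$R_n(f)\to\Phi(b+\kappa/\zeta)-\Phi(b-\kappa/\zeta),$$
*where $\Phi$ is the standard normal distribution function.*

Theorem 2 has three decreasing regimes. From $n=d+\sqrt d$ to $n=2d$, the rate falls as $\sqrt d/(n-d)$. It then falls as $d^{3/2}/n^2$. Beyond $n=d^{3/2}$ it is of order $1/n$, as for a threshold on the line. For centered features, all lower bounds except the term $1/n$ are proved using only scores without an intercept.

Theorem 4 shows that the optimal rule asymptotically rejects the points of lowest true confidence. For $b=0$, this is the kind of middle window that Vardhan et al. select. The theorem gives the width at which every point outside the window, apart from a relatively negligible set, is certified.

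The scale $\sqrt d$ has a heuristic explanation. Put $m=n-d$. The sample and the test point have $m$ independent affine dependencies. A unit dependency can put weight about $\sqrt{m/n}$ on the test point. By summation by parts, it constrains the test score to the extent that its partial sums along the sorted list are small. These sums resemble a random walk of total variance one, and $m$ free parameters can confine such a walk to size $1/\sqrt m$. The ratio of the two sizes is $\sqrt n/m$. Without Gaussian symmetry, both the cancellation in these sums and its limits need proof. Lemma 5 provides the cancellation, and Appendix B.3 shows that it cannot be improved.

## 5 Conclusion

For affine scores on log-concave features, a noiseless ordering certifies most future labels with only $\tilde O(\sqrt d)$ more examples than exact scores need. We determined the whole rejection curve up to logarithmic factors, and its Gaussian limit near $n=d$ exactly. We do not know whether the factor $\log^4d$ can always be removed. Our results do not cover noisy answers or rules that are allowed a small probability of error.

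## Appendix A: Additional Theoretical Details

The problem is affine invariant, so we take $\mathcal D$ to be isotropic, with density $p$. Write $x=(t,z)$, where $t=\langle w,x\rangle$ and $z\in w^\perp$. A competing score is written $\tilde f=at+\langle u,z\rangle+a_0$. Put $m=n-d$. Clearly $R_n(f)$ is nonincreasing in $n$.

Let $t_+$ be the smallest value of $t$ among positive sample points, and $t_-$ the largest among negative ones. They equal $\pm\infty$ when the class is absent. A test point with $t_-<t_0<t_+$ is rejected, since shifting $b$ changes its label. This event says that $x_0$ is the lowest positive or the highest negative of $n+1$ exchangeable points. Hence
$$\frac1{n+1}\le\Pr[t_-<t_0<t_+]\le\frac2{n+1}.\tag{1}$$

We use the following known facts.

**(A1) Marginals** (see Lovász and Vempala, 2007, Section 5). Marginals of isotropic log-concave vectors are isotropic and log-concave. So is $\sum_iv_ix_i$ for independent such vectors and $|v|=1$. In dimension $k\le2$, such a density is at least $c$ on $[-c,c]^k$ and at most $Ce^{-c|x|}$ everywhere. In particular, for every function $q$, every $u\perp w$ and every $\gamma>0$,
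$$\Pr\big[|q(t)-\langle u,z\rangle|<\gamma|u|\big]\le C\gamma.\tag{2}$$

**(A2) Densities.** We have $p(y)\ge e^{-Cd}\sup p$ for $|y|\le1/9$ (Lovász and Vempala, 2007, Theorem 5.14). The slicing theorem gives $\sup p\le C^d$ (Klartag and Lehec, 2024).

**(A3) Operator norm** (Adamczak et al., 2010). A matrix with $N\le3k$ iid isotropic log-concave rows in $\mathbb R^k$ has norm at most $C\sqrt k$, with probability at least $1-Ce^{-c\sqrt k}$.

**(A4) VC inequality.** Let $\xi_1,\dots,\xi_M$ be independent, not necessarily identically distributed. Over a class of sets $E$ of VC dimension $V\ge1$, the supremum of $|\sum_i(\mathbf 1_E(\xi_i)-\Pr[\xi_i\in E])|$ exceeds $C\sqrt{VM}+\lambda$ with probability at most $e^{-2\lambda^2/M}$.

**(A5) Kinematic formula** (Amelunxen et al., 2014, Theorem 7.1). For a closed convex cone $\mathcal C$ and a standard Gaussian vector $g$, put
$$\delta(\mathcal C)=\mathbb E\max_{e\in\mathcal C}\big(2\langle g,e\rangle-|e|^2\big).$$
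A uniformly random subspace of codimension $k$ meets $\mathcal C$ only at zero if $k\ge\delta(\mathcal C)+\lambda$. It meets $\mathcal C$ nontrivially if $k\le\delta(\mathcal C)-\lambda$. Each statement fails with probability at most $C\exp(-c\lambda^2/(\delta(\mathcal C)+\lambda))$.

## Appendix B: Proofs

### B.1 Preliminaries

**Proof of Lemma 1.** The true score is consistent, so accepted labels are correct. Two consistent scores give a rule the same input. If they disagree at $x_0$, then either label is wrong for one of them. ∎

A *dependency* of vectors $\psi_1,\dots,\psi_N$ is a vector $v\in\mathbb R^N$ with $\sum_iv_i\psi_i=0$. We write $P_K$ for the orthogonal projection onto a subspace $K$. We identify a function with its vector of sample values.

**Lemma 5 (Residuals).** *Let $x_1,\dots,x_n$ be iid from any density on $\mathbb R^d$, with $n\ge d+3$. Let $P$ project onto the dependencies of the vectors $\psi_i=(1,x_i)$. For every bounded function $y$,*
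$$\mathbb E|Py|^2\le\mathbb E\sum_iP_{ii}\,y(x_i)^2.$$

*Proof.* It suffices to show that $\mathbb E[y(x_1)y(x_2)P_{12}]\le0$. Condition on $G=(\sum_{i\ge3}\psi_i\psi_i^\top)^{-1}$, and put $Q_{ij}=\psi_i^\top G\psi_j$ for $i,j\le2$. By the Woodbury identity, the leading $2\times2$ block of $P$ is $(I+Q)^{-1}$. Thus
$$-P_{12}=\frac{Q_{12}}{(1+Q_{11})(1+Q_{22})-Q_{12}^2}=\sum_{k\ge0}\langle T_k(\psi_1),T_k(\psi_2)\rangle,$$
where
$$T_k(\psi)=\frac{(G^{1/2}\psi)^{\otimes(2k+1)}}{(1+\psi^\top G\psi)^{k+1}}.$$
All terms have the same sign and $|P_{12}|\le1$, so we may integrate term by term. Since $x_1$ and $x_2$ are iid, the conditional expectation of $y(x_1)y(x_2)P_{12}$ is $-\sum_k|\mathbb E[y(x_1)T_k(\psi_1)\mid G]|^2\le0$. ∎

**Lemma 6 (Dependencies are spread out).** *There is an absolute $\varepsilon>0$ with the following property. Let $z_1,\dots,z_N$ be iid isotropic log-concave vectors in $\mathbb R^k$, with $k\le N\le3k$. With probability at least $1-Ce^{-c\sqrt k}$, every nonzero subspace $K$ of dependencies has more than $\varepsilon N$ indices $i$ with $(P_K)_{ii}\ge\varepsilon\dim K/N$.*

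*Proof.* Let $Z$ have rows $z_i$. By (A3), we may assume $\|Z\|\le C'\sqrt k$. By (A1) and (A2), there is an absolute $\gamma>0$ such that $\Pr[|Z^\top v|\le\gamma\sqrt k]\le e^{-k}$ for each unit $v$.

For small $\varepsilon$, the unit vectors with at most $\varepsilon N$ nonzero entries have a $\gamma/(2C')$-net of size at most $e^{k/2}$. Except with probability $e^{-k/2}$, all net points satisfy $|Z^\top v|>\gamma\sqrt k$. If also $2\sqrt\varepsilon\le\gamma/(2C')$, it follows that every unit dependency has squared norm at least $\varepsilon$ outside every set $S$ of at most $\varepsilon N$ indices.

Summing over an orthonormal basis of $K$ gives $\sum_{i\notin S}(P_K)_{ii}\ge\varepsilon\dim K$. If the lemma failed, the indices with $(P_K)_{ii}\ge\varepsilon\dim K/N$ would form a set $S$ violating this inequality. ∎

### B.2 Upper bounds in Theorem 2

#### Near $n=d$

We prove that $R_n(f)\le C\sqrt d\log^4d/m$ for $1\le m\le d$. We may assume that $d$ is large and $m\ge\sqrt d\log^4d$.

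**Fitting the step functions.** Put $L=\lceil3\log_2n\rceil$, and cut the $t$-axis into $2^L$ cells of equal probability. For each cut point $s$, let $y_s=\mathbf 1\{t>s\}$. Group the cells into dyadic intervals, on levels $1,\dots,L$. For a family $\mathcal I$ of dyadic intervals, define the extended features
$$\psi_{\mathcal I}(x)=\big(1,\ x,\ (\mathbf 1_I(t))_{I\in\mathcal I}\big).$$
Given $\lambda\ge1$, say that $\mathcal I$ *fits* a list of points if $|\mathcal I|\le m/L$ and $|P_Ky_s|\le\sqrt\lambda L^2$ for all $s$. Here $K$ is the space of dependencies of the extended features of the list. A family that fits a list also fits its sublists.

Let $P$ be as in Lemma 5. Each level is a partition and $\operatorname{tr}P\le m$. Therefore
$$\Lambda=\max\Big\{1,\ \frac1{Lm}\sum_{I\text{ dyadic}}|P\mathbf 1_I|^2\Big\}\quad\text{satisfies}\quad\mathbb E\Lambda\le2.$$
If $\lambda\ge\Lambda$, the intervals with $|P\mathbf 1_I|^2>\lambda L^2$ form a family that fits the sample. Indeed, there are at most $m/L$ of them. Each $y_s$ is a sum of at most $L$ dyadic indicators. Those in the family project to zero in $K$, and the others have projections of norm at most $\sqrt\lambda L$.

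**Lemma 7.** *Fix $\lambda\ge1$, and draw $N=n-4$ iid points. The following holds with probability at least $1-Ce^{-c\sqrt d}$. If some family fits these points, then there are vectors $u_s\in w^\perp$ with*
$$|u_s|\le C\sqrt{\lambda d}\,L^2/m$$
*and with this property: whenever $at+\langle u,z\rangle+a_0=\sum_s\nu_sy_s$ on all $N$ points, we have $u=\sum_s\nu_su_s$.*

*Proof.* We consider only the last $\lfloor m/2\rfloor$ indices $j$. First fix a family $\mathcal I$ of size at most $m/L$. Let $K_j$ be the space of dependencies of the extended features that are supported on the first $j$ points. Then $\dim K_j\ge m/4$. Call $j$ *good* if
$$(P_{K_j})_{jj}\ge\varepsilon m/(4N).$$
Regress $y_s$ on the extended features of the first $j-1$ points, taking the least-squares solution of minimum norm. Let $u_{s,j}$ be the coefficient of $z$, and let $r_{s,j}$ be the prediction error at $x_j$. Given the first $j-1$ points, (2) gives
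$$\Pr\big[|r_{s,j}|<\gamma|u_{s,j}|\big]\le C\gamma.\tag{3}$$

*Selecting regressions.* Put $B=\sqrt\lambda L^2\sqrt{4N/(\varepsilon m)}$. Call $j$ *eligible* if it is good and $\max_s|r_{s,j}|\le B$. Process the indices in increasing order. Keep an eligible index if doing so does not increase the potential
$$\sum_s\pi_s,\qquad \pi_s=\exp\Big(\frac1B\sum_{j\text{ kept}}\Big(\frac\gamma8|u_{s,j}|-|r_{s,j}|\Big)\Big).$$

Given the past, an index is eligible but not kept with probability at most $C\gamma$. If some $\gamma|u_{s,j}|$ exceeds $B$, this follows directly from (3). Otherwise use $e^{x-y}\le1+2x-y/2$ for $x,y\in[0,1]$. An increase of the potential then implies
$$\sum_s\pi_s|r_{s,j}|<\frac\gamma2\sum_s\pi_s|u_{s,j}|.$$
In that case, the cut points with $|r_{s,j}|<\gamma|u_{s,j}|$ carry more than half of $\sum_s\pi_s|u_{s,j}|$. By (3) and Markov's inequality, this has probability at most $C\gamma$.

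Thus more than $\varepsilon m/8$ eligible indices are discarded with probability at most $2^m(C\gamma)^{\varepsilon m/8}$. Fix the absolute constant $\gamma$ so that this is at most $8^{-m}$. There are at most $(2^{L+1})^{m/L}\le4^m$ families. Except with probability $2^{-m}$, every family therefore has at most $\varepsilon m/8$ discarded eligible indices.

*Counting good indices.* Now let $\mathcal I$ be the first fitting family in a fixed enumeration. It depends only on the unordered sample. Condition on that sample, assume the conclusion of Lemma 6 for its $z$-parts, and reveal its order backwards. The point $x_j$ is uniform among the $j$ remaining points. Lemma 6, applied to $K_j$, shows that $j$ is good with conditional probability at least $\varepsilon$. Except with probability $e^{-cm}$, at least $\varepsilon m/4$ indices are good.

For good $j$, let $v_j$ be the $j$th column of $P_{K_j}$, rescaled so that its $j$th entry is 1. It is orthogonal to $K_{j-1}$, and $|v_j|^2\le4N/(\varepsilon m)$. The training residual on the first $j-1$ points lies in $K_{j-1}$, so $r_{s,j}=\langle v_j,y_s\rangle$. The vectors $v_j$ are mutually orthogonal and lie in $K_N$. Since $\mathcal I$ fits, Bessel's inequality gives
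$$\sum_{j\text{ good}}r_{s,j}^2\le B^2\qquad\text{for every }s.$$
Every good index is therefore eligible, and at least $\varepsilon m/8$ indices are kept.

*Averaging.* The potential never exceeds $2^L$. Hence, for every $s$,
$$\frac\gamma8\sum_{j\text{ kept}}|u_{s,j}|\le\sum_{j\text{ kept}}|r_{s,j}|+BL\le B(\sqrt m+L).$$
Let $u_s$ be the average of $u_{s,j}$ over the kept indices. Then $|u_s|\le CB/\sqrt m$, which is the claimed bound.

Finally, suppose that $\sum_s\nu_sy_s$ agrees on the sample with an affine function. The same combination of the regressions then fits the first $j-1$ points exactly. On these points, the difference between the two linear parts is constant on each of at most $2m/L+1\le j-1-d$ groups. Almost surely, for every partition into that many groups, the differences of points within groups span $\mathbb R^d$. The linear parts are therefore equal. So $u=\sum_s\nu_su_{s,j}$ for every $j$, and averaging completes the proof. ∎

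**Bounding the rejection rate.** Apply Lemma 7 to every sublist obtained by deleting four sample points, and to every power of two $\lambda\in[1,2d]$. The vectors $u_s$ are independent of the four deleted points and of $x_0$. By (A1) and a union bound, the following all hold outside an event of probability $C/n$:

- Every application of Lemma 7 succeeds.
- In each application, $|\langle u_s,z\rangle|\le C|u_s|\log n$ at these five points, for every $s$.
- The sample points lie in distinct cells and satisfy $|t_i|\le C\log n$.

Put $\eta=C\sqrt{\Lambda d}\log^3d/m$, and suppose $\eta\le1/4$. Then $\Lambda\le d$, so we can choose $\lambda\in[\Lambda,2\Lambda]$. Use a sublist that omits the highest point $x_{\max}$, the lowest point $x_{\min}$, and the points at $t_\pm$ when they exist.

Let $\tilde f$ be consistent, and put $\Delta=\tilde f(x_{\max})-\tilde f(x_{\min})>0$. On the sublist, $\tilde f$ increases with $t$. It therefore equals a constant plus $\sum_s\nu_sy_s$, with $\nu_s\ge0$ and $\sum_s\nu_s\le\Delta$. By Lemma 7, $|\langle u,z\rangle|\le\eta\Delta$ at all five points.

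At the two extreme points, this gives $\Delta\le a(t_{\max}-t_{\min})+\Delta/2$. Hence $a>0$ and $\Delta\le Ca\log d$. Comparing $x_0$ with the point at $t_+$ now shows that $\tilde f(x_0)>0$ whenever $t_0>t_++C\eta\log d$. The negative side is symmetric. Since $t_0$ has bounded density and is independent of the sample, (1) yields
$$R_n(f)\le\frac Cn+\Pr[\eta>1/4]+C\log d\cdot\mathbb E\eta\le\frac{C\sqrt d\log^4d}{m}.$$
Monotonicity extends the upper bound in Theorem 2 to $2d\le n\le C_0d$.

#### Large $n$

Let $n\ge C_0d$, and split the sample into halves. Let $\rho$ be the supremum of $|u|/a$ over functions consistent with the first half. Set $\rho=\infty$ if one of them has $a\le0$. We claim that
$$\Pr[\rho>Ck/n^2]\le2e^{-ck}\qquad(C_0d\le k\le n).\tag{4}$$

Place disjoint bins of width $h=k/n^2$ in the interval $t\in[-c,c]$. There are at least $c/h$ bins. Each contains two or more points of the first half with probability at least $c(nh)^2$. Bin counts are negatively associated, so at least $ck$ bins contain a pair, except with probability $e^{-ck}$.

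Condition on the bin memberships, and take one pair $(x,x')$ from each such bin. The pairs are independent. For each unit $u\perp w$, the density bounds in (A1) give
$$\Pr\big[t>t',\ \langle u,z-z'\rangle<-c\big]\ge c.$$
By (A4), if $C_0$ is large, every unit $u$ has such a pair, except with probability $e^{-ck}$. Consistency then forces $ah>c|u|$. This proves (4), and hence
$$\mathbb E\min\{1,\rho\sqrt d\}\le Cd^{3/2}/n^2+2e^{-cn}.$$

Condition on the first half, with $\rho<\infty$. Let $U$ be the minimum of $t+\rho|z|$ over the positive points of the second half. A test point with $t_0-\rho|z_0|>U$ is accepted. A rejected positive test point therefore satisfies either $t_0+\rho|z_0|\le U$ or $|t_0-U|\le\rho|z_0|$.

The first case has probability at most $C/n$, by exchangeability. For the second, (A1) gives $\int|z|^2p(t,z)\,dz\le Cd$ for every $t$. Its probability is thus at most
$$\int C\min\{1,\ d\rho^2/(t-U)^2\}\,dt\le C\rho\sqrt d.$$
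Negative points are treated in the same way. Thus $R_n(f)\le C(d^{3/2}/n^2+1/n)$. The Gaussian improvement is proved in B.4. ∎

### B.3 Lower bounds in Theorem 2 and Proposition 3

The term $1/n$ follows from (1). This also proves the lower bound in Theorem 2 for bounded $d$.

#### Near $n=d$

Let $d$ be large and $\sqrt d\le m\le d/C_1$, for a large constant $C_1$. Put $h=1/(C_1m)$, so that $nh\ge1$. We show that $R_n^\star\ge c\sqrt d/m$. Monotonicity then covers $m<\sqrt d$.

**Choosing the score.** There is a unit vector $w$ with
$$\|p(\cdot+hw)-p\|_1\le Ch\sqrt d.\tag{5}$$
We include the standard gradient estimate behind this (compare Eldan and Klartag, 2008). Suppose first that $p=e^{-V}$ is smooth and positive. Convexity gives
$$\langle\nabla V(x),y\rangle\le V(y)-V(x)+\langle\nabla V(x),x\rangle.$$
Maximize over $|y|\le1/9$, and use (A2) and $\mathbb E\langle\nabla V(x),x\rangle=d$. This gives $\mathbb E|\nabla V|\le Cd$. The average of the left side of (5) over $w$ is at most $h\,\mathbb E|\nabla V|/\sqrt d\le Ch\sqrt d$. Gaussian smoothing and convergence in $L^1$ extend this averaged bound to every $p$.

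Fix $w$ satisfying (5), and take $b=0$.

**Free points.** Divide the $t$-axis into blocks $J=[kh,(k+1)h)$. Let $p_0(t,z)$ be the infimum of $p(\cdot,z)$ over the block containing $t$. By log-concavity, $p_0(x)\ge\min\{p(x-hw),p(x+hw)\}$. So (5) gives $\int p_0\ge1-C/C_1$.

Mark each sample point *free*, independently, with probability $p_0(x_i)/p(x_i)$. Given its block and $z_i$, a free point has $t_i$ uniform on the block.

Call a sample index *usable* if it is free, its block meets $[-A,A]$, and its block contains at most $Anh$ sample points. By Markov's inequality, an index is unusable with probability at most $C/C_1+C/A$. Fix $A$ large in terms of $\varepsilon$. For large $C_1$, at most $\varepsilon n/4$ indices are unusable, with probability at least $0.9$.

**Perturbations that preserve the order.** Define
$$\chi_J(t)=\frac h{2\pi}\sin\Big(\frac{2\pi t}h\Big)\mathbf 1_J(t)$$
for the $O(A/h)$ blocks meeting $[-A,A]$. If all $|\omega_J|\le1$, then $t\mapsto t+\frac12\sum_J\omega_J\chi_J(t)$ is strictly increasing and fixes zero.

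Let $K$ be the space of dependencies of $z_0,\dots,z_n$. It has dimension $m+2$. Let $\mathbf e_0,\dots,\mathbf e_n$ be the coordinate vectors, and put
$$\xi_J=P_K\sum_{i\ge1}\chi_J(t_i)\mathbf e_i.$$
Suppose that
$$4t_0P_K\mathbf e_0=\sum_J\omega_J\xi_J\qquad\text{for some }|\omega_J|\le1.\tag{6}$$
Then the vector with entry $-2t_0$ at index 0 and entries $\frac12\sum_J\omega_J\chi_J(t_i)$ elsewhere is orthogonal to $K$. It therefore equals $(\langle u,z_i\rangle)_{i=0}^n$ for some $u$. The score $t+\langle u,z\rangle$ is consistent and takes the value $-t_0$ at $x_0$. So (6) implies rejection when $t_0\ne0$.

**Solving (6).** Condition on $x_0$, all $z_i$, the blocks, the marks, and the values $t_i$ of the points that are not free. The vectors $\xi_J$ are then independent. Assume the conclusion of Lemma 6 and the bound on unusable indices.

Let $v\in K$ be a unit vector. Lemma 6, applied to its span, gives at least $\varepsilon n/2$ usable indices with $v_i^2\ge\varepsilon/(n+1)$. They lie in $O(A/h)$ blocks, each holding at most $Anh$ of them. Thus at least $c/h$ blocks satisfy
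$$\sum_{i\text{ free},\ t_i\in J}v_i^2\ge ch.$$

For such a block, $\langle v,\xi_J\rangle$ is a constant plus a sum of independent symmetric variables. The sum has variance at least $ch^3$, and its fourth moment is at most $C$ times its squared variance. The Paley–Zygmund inequality and symmetry give
$$\Pr\big[|\langle v,\xi_J\rangle|\ge ch^{3/2}\big]\ge c.$$
The expected number of blocks on which this event occurs is at least $c/h$. By (A4), with probability at least $0.9$, the actual number is within $C\sqrt{m/h}$ of its mean for all unit $v\in K$. These constants do not depend on $C_1$. For large $C_1$, we obtain
$$\sum_J|\langle v,\xi_J\rangle|\ge c\sqrt h\qquad\text{for all unit }v\in K.$$
The left side is the support function of $\{\sum_J\omega_J\xi_J:|\omega_J|\le1\}$. Hence (6) is solvable whenever $|t_0|\,|P_K\mathbf e_0|\le c\sqrt h$.

**The weight of the test point.** Put $G=(\sum_{i\ge1}z_iz_i^\top)^{-1}$. Then $|P_K\mathbf e_0|^2=(1+z_0^\top Gz_0)^{-1}$. Jensen's inequality and exchangeability give
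$$\mathbb E\frac1{1+\operatorname{tr}G}\le\mathbb E|P_K\mathbf e_0|^2=\frac{m+2}{n+1}.$$
So $1+\operatorname{tr}G\ge cn/m$ with probability at least $0.9$.

Condition on $|t_0|\le\tau$, where $\tau\le c$. By (A1), each coordinate of $z_0$ in an eigenbasis of $G$ has conditional density at most $C$. Apply Markov's inequality to the total eigenvalue weight of the small coordinates. It gives $z_0^\top Gz_0\ge c\operatorname{tr}G$ with probability at least $0.9$. On these two events, $|P_K\mathbf e_0|\le C\sqrt{m/n}$.

Take $\tau=c'\sqrt d/m$ with $c'$ small. The event $|t_0|\le\tau$ has probability at least $c\tau\ge c/\sqrt d$. Conditionally on it, Lemma 6 fails with probability $o(1)$, and each of the other four events fails with probability at most $0.1$. So $x_0$ is rejected with conditional probability at least $1/2$. This proves $R_n(f)\ge c\sqrt d/m$.

#### Large $n$, and labels only

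Let $\mathcal W$ be a nonempty open convex cone of linear scores, and let $\sigma(\mathcal W)$ be the fraction of the unit sphere that it covers. Suppose that the set where its members disagree has probability at most $\alpha\le c$. We claim that
$$\sigma(\mathcal W)\le(C\alpha/\sqrt d)^{d-1}.\tag{7}$$

Fix a unit $w\in\mathcal W$. By (A1), two directions at angle $\theta$ disagree with probability at least $c\theta$. So all of $\mathcal W$ lies within angle $\pi/4$ of $w$. Let $U=\{u\perp w:w+u\in\mathcal W\}$ have centroid $\bar u$ and the volume of a $(d-1)$-dimensional ball of radius $\rho$. Radial projection gives $\sigma(\mathcal W)\le\rho^{d-1}$.

The slab $0<\langle w+\bar u,x\rangle<\tau$ has probability at least $c\tau$ for $\tau\le c$. A point of this slab lies in the disagreement set unless $-z$ belongs to $\tau(U-\bar u)^\circ$, where $\circ$ denotes the polar body. The Blaschke–Santaló inequality says that $(U-\bar u)^\circ$ has at most the volume of a ball of radius $1/\rho$. By (A2), the exceptional points of the slab therefore have probability at most
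$$C^d\,\tau\Big(\frac{C\tau}{\rho\sqrt d}\Big)^{d-1}.$$
Taking $\tau=c'\min\{1,\rho\sqrt d\}$ with $c'$ small gives $\alpha\ge c\min\{1,\rho\sqrt d\}$. This proves (7).

The labels and comparisons of linear scores are determined by $M\le n^2$ hyperplanes through the origin. For $M\ge d$, these form at most $2(eM/(d-1))^{d-1}$ cells. A perfect rule rejects the whole disagreement set of the cell containing $w$.

Suppose that every score has rejection rate at most $\alpha/2$, with $\alpha\le c$. For uniformly random $w$, the rejected set has measure at most $\alpha$ with probability at least $1/2$. By (7),
$$\frac12\le2\Big(\frac{CM\alpha}{d^{3/2}}\Big)^{d-1}.$$
The worst-case rejection rate is thus at least $c\min\{1,d^{3/2}/M\}$. This gives the lower bound in Theorem 2 for $m\ge d/C_1$. With labels only, $M=n$, which proves Proposition 3 for $n\ge d$. For smaller $n$ the rate is 1. ∎

### B.4 Gaussian features and proof of Theorem 4

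Relabel the sample so that $t_1<\dots<t_n$, and put $\mathbf f=(t_i-b)_i$. Let $\mathcal M$ be the cone of nondecreasing vectors, and let $\mathcal M_0=\{y\in\mathcal M:y_i\mathbf f_i\ge0\text{ for all }i\}$. For an independent $g\sim\mathcal N(0,I_n)$, define
$$F(a)=\max\{2\langle g,e\rangle-|e|^2:\ e+a\mathbf f\in\mathcal M\}.$$
Define $F_0(a)$ in the same way with $\mathcal M_0$. We write $\mathbb E_g$ for expectation over $g$, and $o_P(1)$ for a quantity tending to zero in probability over the $t_i$.

The function $F$ is nondecreasing on $\mathbb R$. Rescaling $e$ shows that $F(a)/a$ is nonincreasing for $a>0$. For $a\ge0$, the maximizer $e^\star$ is the projection of $g$ onto a convex set containing zero. Hence $|\nabla_gF|^2=4|e^\star|^2\le4F$, and the Gaussian Poincaré inequality gives
$$\operatorname{Var}_gF(a)\le4\,\mathbb E_gF(a).\tag{8}$$

**Lemma 8.** *Let $\phi$ be the standard normal density. Put $T=\sum_i(1+|t_i|)^4$ and $\beta=\mu\int\phi^{1/3}=\mu\sqrt3\,(2\pi)^{1/3}$.*

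1. *For $a\ge1$, we have $\mathbb E_gF(a)\le C(Ta^2)^{1/3}$.*
2. *If $b$ is fixed and $1\le a=o(n)$, then both $\mathbb E_gF(a)$ and $\mathbb E_gF_0(a)$ equal $(2\beta+o_P(1))(na^2)^{1/3}$.*

*Proof.* Put $y_i=t_i+e_i/a$. Then
$$2g_ie_i-e_i^2=2a\int\big(\mathbf 1\{y_i>\ell\}-\mathbf 1\{t_i>\ell\}\big)\big(g_i+a(t_i-\ell)\big)\,d\ell.$$
Consequently $F(a)=2a\int H(\ell)\,d\ell$, where
$$H(\ell)=\max_{0\le j\le n}\sum_i\big(\mathbf 1\{i>j\}-\mathbf 1\{t_i>\ell\}\big)\big(g_i+a(t_i-\ell)\big).$$
Indeed, the largest maximizing $j$ increases from $0$ to $n$ with $\ell$, so the maximizers are the level sets of a single nondecreasing vector $y$. The same formula holds for $F_0$ with $j$ restricted. If $j_b$ is the number of negative points, the restriction is $j\le j_b$ for $\ell<b$ and $j\ge j_b$ for $\ell>b$.

Thus $H(\ell)$ is the maximum of a two-sided walk started at the position of $\ell$, with steps $\pm g_i-a|t_i-\ell|$. For a standard Gaussian walk $S_k$ and $x>0$,
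$$\mathbb E\sup_{k\ge0}(S_k-kx)\le C\min\{x^{-1},x^{-2}\}.\tag{9}$$
The first bound follows by embedding the walk in Brownian motion. The second follows from the first for $x\le1$, and from $\sum_k\mathbb ES_k^6/(kx)^5\le Cx^{-5}$ for $x\ge1$.

For $0<\eta\le1$, put $h=\min\{\eta(1+|\ell|)^2,(1+|\ell|)/2\}$. Use $-|t_i-\ell|\le-h+(h-|t_i-\ell|)_+$ and (9). This gives
$$2a\,\mathbb E_gH(\ell)\le\frac{C}{\eta(1+|\ell|)^2}+2a^2\sum_i(h-|t_i-\ell|)_+.\tag{10}$$
Whenever the $i$th summand is nonzero, $h\le4\eta(1+|t_i|)^2$. Integration gives $\mathbb E_gF(a)\le C/\eta+Ca^2\eta^2T$. The choice $\eta=(Ta^2)^{-1/3}$ proves part 1.

For part 2, take $\eta=(na^2)^{-1/3}$ and put $Y(\ell)=2a\eta\,\mathbb E_gH(\ell)$. By (10),
$$\mathbb EY(\ell)\le C(1+|\ell|)^{-2}+C(1+|\ell|)^4\phi\big((|\ell|-1)_+/2\big),$$
which is integrable. For fixed $\ell$, (10) also shows that $Y(\ell)$ is bounded in $L^2$, since $n\eta\to\infty$. It therefore suffices to prove that $Y(\ell)\to2\mu\phi(\ell)^{1/3}$ in probability for each $\ell\ne b$.

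Put $N=(n\phi(\ell)/a)^{2/3}$. Then $N\to\infty$ and $N=o(n)$. By the law of large numbers, the accumulated drift after $|u|N$ steps on either side is $\sqrt N(u^2/2+o_P(1))$, uniformly for $|u|\le A$. The maximum over these steps, divided by $\sqrt N$, thus has $g$-expectation converging in probability to $\mathbb E\max_{|u|\le A}(W(u)-u^2/2)$.

The accumulated drift is convex in the number $k$ of steps. With probability tending to one, it is at least $kA/(3\sqrt N)$ for all $k\ge AN$. By (9), these later steps contribute at most $C\sqrt N/A$ to $\mathbb E_gH(\ell)$. Letting $A\to\infty$ gives $\mathbb E_gH(\ell)=(\mu+o_P(1))\sqrt N$, as required. The restriction for $F_0$ does not change this limit, since the positions of $\ell$ and $b$ are of order $n$ apart. ∎

Define
$$\Gamma(\tau)=\mathbb E_g\sup_{a\ge0}\big(F(a)-a^2\tau^2\big).$$
For $a_1>0$, we have $F(a)\le F(a_1)\max\{1,a/a_1\}$. The supremum is therefore at most $F(a_1)+F(a_1)^2/(4a_1^2\tau^2)$. Take $a_1=\max\{1,T^{1/4}\tau^{-3/2}\}$, and apply (8) and Lemma 8. This gives
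$$\Gamma(\tau)\le C\big(\sqrt T/\tau+T^{1/3}\big).\tag{11}$$

Now suppose that $\tau=O(1)$ and $\tau\sqrt n\to\infty$. Put $a_1=n^{1/4}\tau^{-3/2}$. For each fixed $v>0$, (8) and Lemma 8 give
$$\mathbb E_g\big(F(va_1)\tau/\sqrt n-2\beta v^{2/3}\big)^2=o_P(1).$$
Monotonicity makes the convergence uniform for bounded $v$. The bound $F(va_1)\le vF(a_1)$ for $v\ge1$ controls large $v$. Since $\max_v(2\beta v^{2/3}-v^2)=2(2\beta/3)^{3/2}=\kappa$, we obtain
$$\Gamma(\tau)=(\kappa+o_P(1))\frac{\sqrt n}\tau,\qquad \sup_{a\ge0}\big(\mathbb E_gF_0(a)-a^2\tau^2\big)\ge(\kappa-o_P(1))\frac{\sqrt n}\tau.\tag{12}$$

Condition on $t_0,\dots,t_n$. By symmetry, assume that $f(x_0)>0$. The space
$$\mathcal L=\{(\langle u,z_i\rangle)_{i=0}^n:\ u\perp w\}$$
is uniformly random in $\mathbb R^{n+1}$, with codimension $m+2$. Put $\tau_\star=\kappa\sqrt d/m$.

**Upper bound on rejection.** Let a bar denote the average over the $k$ lowest positive sample points. Suppose that $\tau=f(x_0)-\bar{\mathbf f}>0$. If $x_0$ is rejected, some consistent function $af+\langle u,z\rangle+a_0$ is nonpositive at $x_0$. Writing $e_i=\langle u,z_i\rangle$, we get $e+a\mathbf f\in\mathcal M$ and $a\tau<\bar e-e_0$. These conditions exclude $(e_0,e)=0$. So $\mathcal L$ meets the cone
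$$\mathcal C^+=\{(e_0,e):\ e+a\mathbf f\in\mathcal M\text{ and }a\tau\le\bar e-e_0\text{ for some }a\in\mathbb R\}$$
nontrivially.

Fix $\gamma\in(0,1)$. On this cone, the Cauchy–Schwarz inequality gives
$$a_+^2\tau^2\le\Big(\frac1{1-\gamma}+\frac1{\gamma k}\Big)\big((1-\gamma)e_0^2+\gamma|e|^2\big).$$
Also $2g_0e_0-\gamma e_0^2\le g_0^2/\gamma$ and $2\langle g,e\rangle-(1-\gamma)|e|^2\le F(a_+)/(1-\gamma)$. Combining the three bounds yields
$$\delta(\mathcal C^+)\le\frac1\gamma+\frac{\Gamma(\theta\tau)}{1-\gamma},\qquad \theta^2=(1-\gamma)\Big(\frac1{1-\gamma}+\frac1{\gamma k}\Big)^{-1}.\tag{13}$$

First take $k=1$ and $\gamma=1/2$. By Chebyshev's inequality, $T\le Cn$ with probability at least $1-C/n$. For a large constant $C_2$, suppose that $C_2d^{1/3}\le m\le d$ and $\tau\ge C_2\sqrt d/m$. Then (11) and (13) give $\delta(\mathcal C^+)\le m/2$. By (A5),
$$\Pr\Big[x_0\in\mathcal R,\ t_0\notin\big[t_--C_2\sqrt d/m,\ t_++C_2\sqrt d/m\big]\Big]\le C/n.\tag{14}$$
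Together with (1), this gives $R_n^\star\le C\sqrt d/m$. The same bound is trivial for smaller $m$. Monotonicity and B.2 now prove the Gaussian case of Theorem 2.

For Theorem 4, suppose for now that $\tau_\star=O(1)$. Since $m=o(d)$, we have $\tau_\star\sqrt n\to\infty$. Let $f(x_0)=\lambda\tau_\star$ with $\lambda>1$ fixed. For fixed $k$, the average $\bar{\mathbf f}$ is of order $1/n$ in probability, so $\tau=(\lambda+o_P(1))\tau_\star$. Choose $\gamma$ small and then $k$ large, so that $(1-\gamma)\theta\lambda>1$. By (12) and (13), $\delta(\mathcal C^+)/m$ is below a constant less than 1 with probability tending to one. By (A5), the probability of rejection tends to zero.

**Lower bound on rejection.** Let $f(x_0)=\lambda\tau_\star$ with $0<\lambda<1$. Fix $\lambda'\in(\lambda,1)$, and define
$$\mathcal C^-=\{(-a\lambda'\tau_\star,\ e):\ a\ge0,\ e+a\mathbf f\in\mathcal M_0\}.$$
Fixing $a$ in the definition of $\delta$ and applying (12) gives $\delta(\mathcal C^-)\ge(1-o_P(1))m/\lambda'$. So $\mathcal L$ meets $\mathcal C^-$ nontrivially with probability tending to one. The face $a=0$ has $\delta\le\mathbb E_gF(1)\le CT^{1/3}=o_P(1)\,m$, so $\mathcal L$ meets that face only at zero with probability tending to one.

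We obtain a function $af+\langle u,z\rangle$ with $a>0$ that satisfies all sample constraints weakly. Its value at $x_0$ is $a(\lambda-\lambda')\tau_\star<0$. Adding a small positive multiple of $f$ makes it consistent and keeps this value negative. Thus the probability of rejection tends to one.

**Combining the bounds.** If $\tau_\star=O(1)$, then $\mathcal D(\mathcal B)$ is of order $\tau_\star$. By bounded convergence in $\lambda$, the region $|f|\le C_2\sqrt d/m$ contributes $o(\tau_\star)$ to $\mathbb E\,\mathcal D(\mathcal R\,\triangle\,\mathcal B)$. We may take $C_2\ge\kappa$. Its complement then contributes $O(1/n)=o(\tau_\star)$, by (14) and the bound $\mathbb E\min\{1,|t_\pm-b|\}=O(1/n)$.

If $\tau_\star\to\infty$, compare with the larger sample size $d+\lceil\zeta\sqrt d\rceil$ and let $\zeta\to0$. This gives $R_n(f)\to1$, and also $\mathcal D(\mathcal B)\to1$. Every sequence has a subsequence of one of these two kinds, which proves Theorem 4. ∎
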